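# The contractivity of generalized entropy flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma–Mittal entropies of order $(p,q)$ generate non-local diffusion equations on $\mathbb R^d$. For $p>d/(d+2)$ and $q>0$, we determine all finite, convex, coercive costs $c(y-x)$ whose optimal transport cost is nonincreasing between any two solutions with bounded, compactly supported initial densities. The criterion is an explicit condition on the Hessian of $c$, and no smoothness of $c$ is assumed. It is symmetric in $p$ and $q$. Hence the flows of orders $(p,q)$ and $(q,p)$ contract the same costs when $p,q>d/(d+2)$. If $p\ne q$, every contracted cost is uniformly convex with Lipschitz gradient, which rules out every Wasserstein distance of finite order other than two.

**Index Terms.** Sharma–Mittal entropy, entropy power, nonlinear diffusion, optimal transport, contractivity

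## I. Introduction

Adding Gaussian noise to a random vector in $\mathbb R^d$ has two well-known effects. The first concerns a single vector: by Costa's theorem [8], the entropy power of $X+\sqrt tZ$ is concave in $t$. The second concerns a pair. For a function $c\ge0$ and probability densities $f,g$, let
$$\mathcal W_c(f,g)=\inf\{\mathbb E\,c(Y-X):\ X\sim f,\ Y\sim g\}.$$
For $c(z)=|z|^r$, this is the $r$-th power of the Wasserstein distance $W_r$. Adding the same noise to $X$ and $Y$ leaves $Y-X$ unchanged, so $\mathcal W_c$ is nonincreasing along the heat equation for every $c$. See [15] for an extension to equations with drift.

Savaré and Toscani [18] extended the first property to the Rényi entropy
$$\mathcal R_p(u)=\frac1{1-p}\log\int u^p\,dx,\qquad \mathcal R_1(u)=-\int u\log u\,dx.$$
Their entropy power is $\exp(\sigma_p\mathcal R_p)$, where $\sigma_p=2/d+p-1$, and the heat equation is replaced by
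$$\partial_\tau U=\Delta U^p.\tag{1}$$
The second property extends only in part. Equation (1) contracts $W_2$ under McCann's condition $p\ge1-1/d$ [13], [16]. Bolley and Carrillo [3] proved that this condition is necessary for the Neumann problem in a ball. For $p>1$, Vázquez [19] showed that all $W_r$ are contracted when $d=1$, but not when $d\ge2$. Huang and Liu [12] recently found the exact range of $r$ for $p>1$ and $d\ge2$. It is a closed interval with conjugate endpoints.

Bukal [6] separated the order of the entropy from the exponent of its power. He introduced the Sharma–Mittal entropy power $\mathcal N_{p,q}=\exp(\sigma_q\mathcal R_p)$ and extended the concavity theorem to the gradient flow of the Sharma–Mittal entropy,
$$\partial_tu_t=\kappa(u_t)\,\Delta u_t^p,\qquad \kappa(u)=\exp\big((p-q)\mathcal R_p(u)\big).\tag{2}$$
This equation also appears in [9] and, for $q=1$, in [7]. It is shown in [6] that the underlying functional is geodesically convex for $q\ge p>1$. By [2], the gradient flow then contracts $W_2$.

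A solution of (2) is a solution of (1) run on a different clock, and $q$ cancels from the inequality behind the concavity theorem. Two solutions, however, run on two different clocks. This suggests our question: *which transport costs does the flow of order $(p,q)$ contract?*

Throughout, $d\ge1$, $p>d/(d+2)$ and $q>0$. The restriction on $p$ keeps $\mathcal R_p$ finite along the flow.

**Definition 1.** A *cost* is a convex function $c:\mathbb R^d\to[0,\infty)$ with $c(z)\to\infty$ as $|z|\to\infty$. The flow of order $(p,q)$ *contracts* $c$ if
$$\mathcal W_c(u_t,\tilde u_t)\le\mathcal W_c(u_0,\tilde u_0)$$
for any two solutions of (2) starting from bounded, compactly supported probability densities, as long as both exist.

**Definition 2.** Let $\mathcal K_{p,q}$ be the set of symmetric positive semidefinite matrices $B$ such that, for all $M\in\mathbb R^{d\times d}$,
$$\operatorname{Tr}(M^TBM)+\frac{p+q-2}{2}\operatorname{Tr}M\,\operatorname{Tr}(BM)\ \ge\ \frac{|p-q|}{4}\Big((\operatorname{Tr}M)^2+(\operatorname{Tr}BM)^2\Big).\tag{3}$$

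We will see that a positive definite $B$ belongs to $\mathcal K_{p,q}$ exactly when
$$\begin{aligned}(p-1)(q-1)\operatorname{Tr}B\,\operatorname{Tr}B^{-1}+|p-q|\,(\operatorname{Tr}B+\operatorname{Tr}B^{-1})&\le d^2\sigma_p\sigma_q,\\ |p-q|\,(\operatorname{Tr}B+\operatorname{Tr}B^{-1})&\le2d(\sigma_p+\sigma_q).\end{aligned}\tag{4}$$
The bounds are thus given by the exponents of the entropy powers.

**Theorem 1.** *Let $p>d/(d+2)$ and $q>0$. The flow of order $(p,q)$ contracts a cost $c$ if and only if there is $\ell>0$ such that $\nabla^2c\in\ell\,\mathcal K_{p,q}$ in the sense of distributions, that is,*
$$\int c\,\nabla^2\phi\,dx\in\ell\,\mathcal K_{p,q}\quad\text{for every probability density }\phi\in C_c^\infty(\mathbb R^d).\tag{5}$$

For $c\in C^2$, condition (5) says that $\nabla^2c(z)/\ell\in\mathcal K_{p,q}$ for all $z$, with one and the same $\ell$.

**Corollary 2.** *Let $p>d/(d+2)$ and $q>0$.*

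1. *If also $q>d/(d+2)$, the flows of orders $(p,q)$ and $(q,p)$ contract the same costs.*
2. *If $c$ and its Legendre transform $c^*$ are both costs, then $c$ is contracted if and only if $c^*$ is.*
3. *If $\min(p,q)\ge1-1/d$, then $W_2$ is contracted. Otherwise no cost is contracted.*
4. *Let $p\ne q$ and $\Lambda=(\sqrt p+\sqrt q)/|\sqrt p-\sqrt q|$. Every contracted cost satisfies*
$$\ell\Lambda^{-1}I\le\nabla^2c\le\ell\Lambda I$$
*in distributions for some $\ell>0$. For $d=1$ this is also sufficient. In particular, $W_r$ is not contracted for any $r\in[1,\infty)\setminus\{2\}$, in any dimension.*

Three remarks are in order.

First, the symmetry in $p$ and $q$ is not visible in (2). For example, the Rényi flow $\partial_tu=\Delta u^p/\int u^p$ has free boundaries when $p>1$. Yet it contracts the same costs as the time-changed heat equation $\partial_tu=e^{(1-p)\mathcal R_1(u)}\Delta u$. For both, (4) reads $|p-1|(\operatorname{Tr}B+\operatorname{Tr}B^{-1})\le2d\sigma_p$.

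Second, for $q=p$ the criterion becomes
$$(p-1)^2\operatorname{Tr}B\,\operatorname{Tr}B^{-1}\le d^2\sigma_p^2.$$
The Hessian of $|z|^r$ has eigenvalues proportional to $r-1,1,\dots,1$. For $p>1$, this special case is the problem solved in [12], and we claim no novelty for it. The conjugacy of the endpoints found there is an instance of Corollary 2(2).

Third, the dissipation formula (9) below contains the inequality behind the concavity theorem. For $c=|z|^2/2$, $v=\nabla u^p/u$ and the borderline value $q=1-1/d$, nonnegativity of its bracket reads $\mathcal J_p\int u^p\ge2(1/d+p-1)\mathcal I_p^2$ in the notation of [6].

Section II describes the sets $\mathcal K_{p,q}$ and collects estimates for the flows. Theorem 1 and its corollary are proved in Section III.

## II. Generalized entropy flows and their sets of Hessians

We begin with the algebra. In an eigenbasis of $B$, with eigenvalues $b_i$, we have $\operatorname{Tr}(M^TBM)=\sum_{i,j}b_iM_{ij}^2$. The other terms of (3) involve only the diagonal of $M$. Hence *it suffices to test (3) on matrices that are diagonal in this basis*.

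**Proposition 3.**

(a) *The set $\mathcal K_{p,q}=\mathcal K_{q,p}$ is closed and convex. If $p=q$, it is a cone containing $0$.*

(b) *A positive definite $B$ lies in $\mathcal K_{p,q}$ if and only if (4) holds.*

(c) *If $p\ne q$, every $B\in\mathcal K_{p,q}$ has its eigenvalues in $[\Lambda^{-1},\Lambda]$, and for $d=1$ this characterizes $\mathcal K_{p,q}$. If $p=q\ne1$, the only singular element is $0$. If $p=q=1$, or if $p=q$ and $d=1$, every positive semidefinite matrix lies in $\mathcal K_{p,q}$.*

(d) *If $\min(p,q)\ge1-1/d$, then $I\in\mathcal K_{p,q}$. Otherwise $\mathcal K_{p,q}\subset\{0\}$.*

*Proof.* (a) The left side of (3) is linear in $B$. The right side is convex in $B$ and vanishes for $p=q$. Both are symmetric in $p$ and $q$.

(b) For diagonal $M$, put $x_i=\sqrt{b_i}M_{ii}$, and let $V$ be the $d\times2$ matrix with rows $(b_i^{-1/2},b_i^{1/2})$. Then (3) says that $x\cdot(I+VAV^T)x\ge0$, where
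$$A=\frac14\begin{pmatrix}-|p-q|&p+q-2\\p+q-2&-|p-q|\end{pmatrix},\qquad V^TV=\begin{pmatrix}\operatorname{Tr}B^{-1}&d\\d&\operatorname{Tr}B\end{pmatrix}.$$
The matrices $VAV^T$ and $AV^TV$ have the same nonzero eigenvalues, which are real. So (3) holds if and only if the $2\times2$ matrix $I+AV^TV$ has nonnegative determinant and trace. Since $\det A=-(p-1)(q-1)/4$, these are the two inequalities (4).

(c) Let $M$ be the orthogonal projection onto an eigenvector with eigenvalue $b$. Then (3) reads $2(p+q)b\ge|p-q|(1+b^2)$. For $p\ne q$ this means $\Lambda^{-1}\le b\le\Lambda$, and for $d=1$ it is the whole condition.

If $p=q\ne1$ and $b_1=0<b_2$, take $M=\operatorname{diag}(s,1,0,\dots,0)$. The left side of (3) is $b_2(1+(p-1)(s+1))$, which is negative for a suitable $s$. The case $p=q=1$ is immediate.

(d) For $B=I$, condition (3) reads $|M|^2+(\min(p,q)-1)(\operatorname{Tr}M)^2\ge0$. This holds when $\min(p,q)\ge1-1/d$, since $(\operatorname{Tr}M)^2\le d|M|^2$.

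Conversely, suppose $0\ne B\in\mathcal K_{p,q}$. Averaging over orthogonal conjugations gives $bI\in\mathcal K_{p,q}$ for some $b>0$. Taking $M=I$ and using $1+b^2\ge2b$, we get $\min(p,q)\ge1-1/d$. ∎

We use the following standard facts about (1), on $\mathbb R^d$ and on the tori $\mathbb T_n=\mathbb R^d/n\mathbb Z^d$. They hold for $p>\max(0,1-2/d)$; see [5], [11], [20].

- Each bounded probability density $f$ is the initial value of a unique bounded distributional solution $U\in C([0,\infty);L^1)$.
- Solutions conserve mass and satisfy $0\le U_\tau\le\|f\|_\infty$. The $L^1$ distance between two solutions is nonincreasing.
- On a torus, smooth positive data give smooth positive solutions, depending smoothly on parameters.

The solution of (2) is defined by the time change
$$u_{t(\tau)}=U_\tau,\qquad t(\tau)=\int_0^\tau\frac{ds}{\kappa(U_s)},\tag{6}$$
and exists for $0\le t<t(\infty)$. If $u_t(x)$ solves (2) on $\mathbb R^d$, so does $\varepsilon^{-d}u_{t\varepsilon^{-d\sigma_q}}(x/\varepsilon)$.

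The next lemma shows that (6) makes sense, and gives the uniform estimates needed later. Write $\omega(f,h)=\sup_{|a|\le h}\|f(\cdot+a)-f\|_1$.

**Lemma 4.** *On $\mathbb R^d$ or $\mathbb T_n$, let $\rho$ be the distance to a nonempty set $F$ of at most $K$ points. Let $\mathcal D_K$ be the class of probability densities with $u\le K$ and $\int\rho^2u\le K$. The following hold, with constants and moduli depending only on $d,p,K$.*

(a) *As $R\to\infty$, $\int_{\rho>R}u^p\to0$ uniformly on $\mathcal D_K$. The maps $u\mapsto u^p\in L^1$ and $u\mapsto\mathcal R_p(u)$ are bounded and uniformly continuous on $\mathcal D_K\subset L^1$.*

(b) *If $f\in\mathcal D_K$, $\tau,\tau'\in[0,K]$ and $0<h\le1$, then $U_\tau\in\mathcal D_C$, $\omega(U_\tau,h)\le\omega(f,h)$, and*
$$\|U_\tau-U_{\tau'}\|_1\le2\omega(f,h)+Ch^{-2}|\tau-\tau'|.$$

*Proof.* Fix $\beta\in(d/(d+2),1)$ with $\beta\le p$. For any measurable set $E$, Hölder's inequality gives
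$$\int_Eu^\beta\le\Big(\int_E(1+\rho^2)u\Big)^{\beta}\Big(\int_E(1+\rho^2)^{-\beta/(1-\beta)}\Big)^{1-\beta}.\tag{7}$$
Since $2\beta/(1-\beta)>d$, the last factor is uniformly bounded. It tends to zero uniformly for $E=\{\rho>R\}$ as $R\to\infty$.

(a) The functions $s^p$ and $s\log s$ vanish at $0$ and are $\beta$-Hölder on $[0,K]$. Their integrals over $\{\rho>R\}$ are therefore controlled by (7). On the complement,
$$\int_{\rho\le R}|u-\tilde u|^\beta\le CR^{d(1-\beta)}\|u-\tilde u\|_1^\beta.$$
It remains to bound $\int u^p$ away from zero. For $p\le1$, use $u\le K$. For $p>1$, use that half of the mass lies in the set $\{\rho^2\le2K\}$, whose volume is bounded.

(b) The function $m_R=\min(\rho^2,R^2)$ is locally a minimum of finitely many functions with Laplacian at most $2d$, and it is constant on $\{\rho>R\}$. Hence $\Delta m_R\le2d\,\mathbf 1_{\{\rho\le R\}}$ in distributions. Testing (1) with mollifications of $m_R$ and using (7), we obtain
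$$\int m_RU_\tau\le K+C\int_0^\tau\!\!\int(1+m_R)U_s\,dx\,ds.$$
Gronwall's lemma and the limit $R\to\infty$ give $U_\tau\in\mathcal D_C$.

The bound on $\omega$ follows from $L^1$ contraction. Finally, let $\phi_h$ be a mollifier of radius $h$. Then $\|U_\tau*\phi_h-U_\tau\|_1\le\omega(f,h)$ and $\|\partial_\tau(U_\tau*\phi_h)\|_1\le Ch^{-2}\int U_\tau^p$, which proves the last estimate. ∎

We identify a density on $\mathbb T_n$ with a density on $\mathbb R^d$ supported in the cube $\Omega_n=[-n/2,n/2)^d$. Let $k_n$ be the periodization of the centered Gaussian density with covariance $I/n$.

**Lemma 5.** *Let $u_t$ solve (2) on $\mathbb R^d$ with a bounded, compactly supported initial density $f$. Let $u^n_t$ solve (2) on $\mathbb T_n$ with initial density $f*k_n$. Then $u_t^n\to u_t$ in $L^1(\mathbb R^d)$ for every $t$ at which $u_t$ exists.*

*Proof.* For large $n$, the initial data lie in a fixed class $\mathcal D_K$ with $F=\{0\}$, and $\omega(f*k_n,h)\le\omega(f,h)$. We may take $K$ as large as we like. By Lemma 4(b) and the theorems of Kolmogorov–Riesz and Arzelà–Ascoli, the corresponding solutions $U^n$ of (1) are precompact in $C([0,K];L^1(\mathbb R^d))$.

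Every limit is a bounded distributional solution with initial value $f$, so it equals $U$. By Lemma 4(a), $\mathcal R_p(U^n_\tau)\to\mathcal R_p(U_\tau)$ locally uniformly in $\tau$. The clocks (6) and their inverses therefore converge, and the claim follows. ∎

## III. Proof of Theorem 1

Put $\nu=\operatorname{sign}(p-q)$. With $\xi=\operatorname{Tr}M$ and $\eta=\operatorname{Tr}(BM)$, inequality (3) can be rewritten as
$$\operatorname{Tr}(M^TBM)+(p-1)\xi\eta\ge\frac{|p-q|}4(\xi+\nu\eta)^2.\tag{8}$$

### A. Sufficiency

Following the Eulerian method of Otto and Westdickenberg [17], we let a whole curve of densities evolve and estimate its action.

**Proposition 6.** *Let $c$ be smooth, with $\nabla^2c\in\mathcal K_{p,q}$ everywhere. Let $u(s,t,x)$, $0\le s\le1$, be a smooth family of positive solutions of (2) on a torus. Suppose that $\partial_su+\operatorname{div}(uv)=0$ at $t=0$ for a smooth vector field $v$. Then $v$ has a smooth extension to $t\ge0$ which satisfies the same equation, and for which $\int u\,c(v)\,dx$ is nonincreasing in $t$.*

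*Proof.* Write $\kappa=\kappa(u(s,t,\cdot))$, and define $v$ by the linear system
$$\partial_t(uv)=\kappa\big[\Delta(u^pv)+(p-1)\nabla(u^p\operatorname{div}v)\big]-(\partial_s\kappa)\nabla u^p.$$
The coefficients $u^p$ and $(p-1)u^p$ are related like the viscosities of Bresch and Desjardins [4]. The principal symbol $\kappa u^{p-1}(|\zeta|^2I+(p-1)\zeta\otimes\zeta)$ is positive definite for $\zeta\neq0$. So the system is uniformly parabolic with smooth coefficients, and it has a unique smooth solution, depending smoothly on $s$ [10, Ch. 9].

Since
$$\operatorname{div}(u^pv)+(p-1)u^p\operatorname{div}v=pu^{p-1}\operatorname{div}(uv),$$
the function $E=\partial_su+\operatorname{div}(uv)$ solves $\partial_tE=\kappa\Delta(pu^{p-1}E)$. It vanishes at $t=0$, and hence for all $t$.

Put $w=\nabla c(v)$, $B=\nabla^2c(v)$ and $M=(\partial_jv_i)_{i,j}$. Then $\xi=\operatorname{div}v$ and $\eta=\operatorname{div}w$. Using $\partial_j(c(v)-v\cdot w)=-v\cdot\partial_jw$ and integrating by parts, we find
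$$\begin{aligned}\frac d{dt}\int u\,c(v)&=\int(c(v)-v\cdot w)\,\partial_tu+\int w\cdot\partial_t(uv)\\&=-\kappa\int u^p\big[\operatorname{Tr}(M^TBM)+(p-1)\xi\eta\big]+(\partial_s\kappa)\int u^p\eta.\end{aligned}$$
Let $\langle\cdot\rangle$ denote the mean with respect to the density $u^p/\int u^p$. The continuity equation gives $\partial_s\mathcal R_p(u)=\langle\xi\rangle$, so $\partial_s\kappa=(p-q)\kappa\langle\xi\rangle$. Therefore
$$\frac d{dt}\int u\,c(v)=-e^{(1-q)\mathcal R_p(u)}\Big[\big\langle\operatorname{Tr}(M^TBM)+(p-1)\xi\eta\big\rangle-(p-q)\langle\xi\rangle\langle\eta\rangle\Big].\tag{9}$$
By (8) and Jensen's inequality, the first mean in the bracket is at least
$$\frac{|p-q|}4\big(\langle\xi\rangle+\nu\langle\eta\rangle\big)^2\ge(p-q)\langle\xi\rangle\langle\eta\rangle.$$
Hence the bracket is nonnegative. ∎

Now assume (5). Dividing $c$ by $\ell$, we may take $\ell=1$. Let $c_n$ be the convolution of $c$ with an even mollifier of radius $1/n$. Then $\nabla^2c_n\in\mathcal K_{p,q}$, $c_n\ge c$, and $c_n\to c$ locally uniformly.

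Let $(X,Y)$ be any coupling of the initial densities $u_0,\tilde u_0$, and put $X_s=X+s(Y-X)$. On $\mathbb T_n$, define
$$u(s,0,x)=\mathbb E\,k_n(x-X_s),\qquad(uv)(s,0,x)=\mathbb E\big[(Y-X)\,k_n(x-X_s)\big].$$
These functions are smooth and satisfy the continuity equation, and $u>0$. By Jensen's inequality, $\int u\,c_n(v)\le\mathbb E\,c_n(Y-X)$ at $t=0$. Let each $u(s,0,\cdot)$ evolve by (2). By Proposition 6, the same bound holds for every $t$.

Fix a time $t$ at which $u_t$ and $\tilde u_t$ exist. Let $X^n$ take values in $\Omega_n$ with density $u(0,t,\cdot)$. Move it in $\mathbb R^d$ along the periodic field $v(s,t,\cdot)$ from $s=0$ to $s=1$, and call the endpoint $Y^n$. The position at time $s$, reduced modulo $n$, has density $u(s,t,\cdot)$. By Jensen's inequality again,
$$\mathbb E\,c(Y^n-X^n)\le\int_0^1\!\!\int u\,c_n(v)\,dx\,ds\le\mathbb E\,c_n(Y-X).$$

By Lemma 5, the law of $X^n$ converges to $u_t$. Coercivity of $c$ makes $Y^n-X^n$ tight, so $Y^n$ is tight and $\mathbb P(Y^n\notin\Omega_n)\to0$. Lemma 5 then shows that the law of $Y^n$ converges to $\tilde u_t$. Passing to a weak limit of $(X^n,Y^n)$, we get
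$$\mathcal W_c(u_t,\tilde u_t)\le\mathbb E\,c(Y-X).$$
Taking the infimum over couplings proves that $c$ is contracted.

### B. Necessity

Since $c$ may be singular, we describe its second derivatives through the proximal map, as in [1]. Let
$$\varphi(y)=\min_z\big\{c(z)+\tfrac12|y-z|^2\big\}.$$
Denote the minimizer by $z(y)$, and put $w(y)=y-z(y)$. We use three facts from [14].

- The maps $z$ and $w$ are 1-Lipschitz gradients of convex functions, and $w=\nabla\varphi$.
- The map $y\mapsto(z(y),w(y))$ is a bijection onto the graph of $\partial c$.
- Replacing $c$ by $c^*$ exchanges $z$ and $w$.

Call $y$ *regular* if $z$ is differentiable at $y$ and $y$ is a Lebesgue point of $\nabla z$. Almost every point is regular. At such a point, $P=\nabla z(y)$ and $Q=I-P$ are symmetric and positive semidefinite.

A *test pair* is a pair $(M,H)=(PN,QN)$, where $y$ is regular and $N$ is a symmetric matrix commuting with $P$. For a test pair, put
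$$\xi=\operatorname{Tr}M,\qquad\eta=\operatorname{Tr}H,\qquad D=\operatorname{Tr}(HM)+(p-1)\xi\eta.$$

**Proposition 7.** *Suppose that $c$ is contracted. For any finite family of test pairs and any weights $\pi_j>0$ with sum one,*
$$\sum_j\pi_jD_j\ge(p-q)\Big(\sum_j\pi_j\xi_j\Big)\Big(\sum_j\pi_j\eta_j\Big).\tag{10}$$

The proof uses initial data made of small, distant bumps, which in the limit interact only through the clock.

*Proof.* Let the $j$-th pair come from $y_j$ and $N_j$, and put $z_j=z(y_j)$, $w_j=w(y_j)$. By continuity and homogeneity of (10), we may assume that each $N_j$ is invertible, with operator norm at most $1/2$. Define
$$J_j=\det(I+M_j),\qquad\tilde H_j=H_j(I+M_j)^{-1},\qquad R_*=\frac1{1-p}\log\sum_j\pi_jJ_j^{1-p},$$
with $R_*=\sum_j\pi_j\log J_j$ if $p=1$. We will prove that
$$G:=e^{(p-q)R_*}\sum_j\pi_jJ_j^{1-p}\operatorname{Tr}\tilde H_j-\sum_j\pi_j\operatorname{Tr}H_j\le0.\tag{11}$$
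This suffices. Indeed, replace $N_j$ by $sN_j$. As $s\to0$,
$$J_j=1+s\xi_j+O(s^2),\qquad R_*=s\sum_j\pi_j\xi_j+O(s^2),\qquad\operatorname{Tr}\tilde H_j=s\eta_j-s^2\operatorname{Tr}(H_jM_j)+O(s^3).$$
The terms of order $s$ in (11) cancel, and those of order $s^2$ give (10).

*Step 1: local expansion of the cost.* Fix $j$, and omit it from the matrices. Put
$$\hat c(h)=c(z_j+h)-c(z_j)-w_j\cdot h,\qquad\hat z_j(k)=z(y_j+k)-z_j=Pk+o(|k|).$$
The definition of $\varphi$ gives
$$\hat c(h)\ge\varphi(y_j+k)-\varphi(y_j)-w_j\cdot k-\tfrac12|k-h|^2=\tfrac12k\cdot Qk-\tfrac12|k-h|^2+o(|k|^2),$$
with equality for $h=\hat z_j(k)$. Taking $k=Na$ in the equality case yields
$$\hat c(\hat z_j(Na))=\tfrac12a\cdot HMa+o(|a|^2).\tag{12}$$
Next, take $h=b-a$ and $k=b-a+\tilde Hb$. With $a^*=(I+M)^{-1}b$ and $\zeta=a^*-a$, we have $k=Na^*+\zeta$ and $k-h=Ha^*$. Expanding,
$$k\cdot Qk-|k-h|^2=b\cdot\tilde Hb-a\cdot Ha+\zeta\cdot Q(I+N)\zeta.$$
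The last term is nonnegative, so
$$\hat c(b-a)\ge\tfrac12b\cdot\tilde Hb-\tfrac12a\cdot Ha-o(|a|^2+|b|^2).\tag{13}$$

*Step 2: dual potentials.* For $0<\delta<1$, put
$$\psi_j(a)=w_j\cdot a+\tfrac12a\cdot H_ja+\delta|a|^2,\qquad\tilde\psi_j(b)=c(z_j)+w_j\cdot b+\tfrac12b\cdot\tilde H_jb-\delta|b|^2.$$
On the unit ball, these polynomials are bounded in absolute value by a constant $L$ independent of $\delta$. By (13), there is $r_\delta\in(0,1/2)$ such that
$$\tilde\psi_j(b)-\psi_j(a)\le c(z_j+b-a)\quad\text{for }|a|,|b|\le2r_\delta.$$

Choose points $x_j$, independently of $\delta$, and put $\tilde x_j=x_j+z_j$. By coercivity, we can take them so far apart that, for $i\ne j$, we have $|x_i-x_j|>2$, $|\tilde x_i-\tilde x_j|>2$, and
$$c(y-x)\ge2L\quad\text{whenever }|x-x_i|\le1,\ |y-\tilde x_j|\le1.$$
Let $0\le\chi\le1$ be smooth, equal to one for $|a|\le r_\delta$, and zero for $|a|\ge2r_\delta$. For $|a|\le2r_\delta$, set
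$$\psi(x_j+a)=\chi(a)\psi_j(a)+(1-\chi(a))L,\qquad\tilde\psi(\tilde x_j+a)=\chi(a)\tilde\psi_j(a)-(1-\chi(a))L.$$
Elsewhere, set $\psi=L$ and $\tilde\psi=-L$. Then
$$\tilde\psi(y)-\psi(x)\le c(y-x)\quad\text{for all }x,y.\tag{14}$$
If $x$ and $y$ lie in balls with the same index, this follows from the choice of $r_\delta$. If the indices differ, the left side is at most $2L$. In all other cases it is at most zero.

*Step 3: initial data.* Let $f_j$ be the indicator function of the centered ball of volume $\pi_j$. Choose $(j,a)$ at random with joint density $f_j(a)$. For a sequence $\varepsilon\to0$, put
$$X=x_j+\varepsilon a,\qquad Y=\tilde x_j+\varepsilon T_j^\varepsilon(a),\qquad T_j^\varepsilon(a)=a+\varepsilon^{-1}\hat z_j(\varepsilon N_ja).$$
We have $T_j^\varepsilon(a)\to(I+M_j)a$ locally uniformly. Since $(I+M)\tilde H(I+M)-H=HM$, expansion (12) gives
$$\mathbb E\big[c(Y-X)-\tilde\psi(Y)+\psi(X)\big]\le\varepsilon^2(C\delta+o(1)).\tag{15}$$
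Here and below, $C$ is independent of $\varepsilon$ and $\delta$, and $o(1)$ refers to $\varepsilon\to0$ with $\delta$ fixed.

The map $T_j^\varepsilon$ is the identity plus a $\frac12$-Lipschitz map. Hence the image densities $g_j^\varepsilon$ of $f_j$ are uniformly bounded and supported in a fixed ball. They converge weakly to the image $g_j$ of $f_j$ under $I+M_j$.

Since $y_j$ is regular and $N_j$ is invertible, $\nabla T_j^\varepsilon\to I+M_j$ in $L^1_{\rm loc}$. Therefore
$$\int(g_j^\varepsilon)^2=\int\frac{f_j}{\det\nabla T_j^\varepsilon}\to\int g_j^2.$$
It follows that $g_j^\varepsilon\to g_j$ in $L^2$, and so in $L^1$.

*Step 4: evolution.* Let $u_t$ and $\tilde u_t$ solve (2), starting from the densities of $X/\varepsilon$ and $Y/\varepsilon$. For small $\varepsilon$ the bumps are disjoint, and
$$\int f_j^p=\pi_j,\qquad\kappa(u_0)=1,\qquad\int(g_j^\varepsilon)^p\to\pi_jJ_j^{1-p},\qquad\kappa(\tilde u_0)\to e^{(p-q)R_*}.$$

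Lemma 4 applies uniformly in $\varepsilon$, with $F=\{x_j/\varepsilon\}$ and $F=\{\tilde x_j/\varepsilon\}$ respectively. By Step 3, the moduli $\omega(\cdot,h)$ of the data tend to zero as $h\to0$, uniformly along the sequence. So both flows exist on an interval $[0,\theta_0]$ independent of $\varepsilon$, and
$$\|u_t^p-u_0^p\|_1+|\kappa(u_t)-\kappa(u_0)|\le\gamma(t),$$
with the same bound for $\tilde u_t$. The function $\gamma$ is nondecreasing, independent of $\varepsilon$ and $\delta$, and tends to zero as $t\to0$.

Let $0<\theta\le\theta_0$. Apply contractivity to the laws of $X$ and $Y$ at time $\varepsilon^{d\sigma_q}\theta$. By scaling and (14),
$$\int\tilde\psi(\varepsilon x)\tilde u_\theta\,dx-\int\psi(\varepsilon x)u_\theta\,dx\le\mathbb E\,c(Y-X).$$
Subtract the value of the left side at time zero, and divide by $\varepsilon^2$. The weak form of (2) and estimate (15) give
$$\int_0^\theta\Big[\kappa(\tilde u_t)\int\tilde u_t^p\,(\Delta\tilde\psi)(\varepsilon x)\,dx-\kappa(u_t)\int u_t^p\,(\Delta\psi)(\varepsilon x)\,dx\Big]dt\le C\delta+o(1).$$
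By Lemma 4(a), the regions $\{\rho>r_\delta/\varepsilon\}$ contribute $o(1)$. On the remaining balls, the Laplacians equal $\operatorname{Tr}\tilde H_j-2d\delta$ and $\operatorname{Tr}H_j+2d\delta$. Letting $\varepsilon\to0$, we obtain
$$\theta\,\big(G-C\delta-C\gamma(\theta)\big)\le C\delta.$$
Now let $\delta\to0$, divide by $\theta$, and let $\theta\to0$. This proves (11). ∎

Inequality (10) couples different points, and it is not visibly symmetric in $p$ and $q$. A separation argument turns it into a pointwise condition that is symmetric.

**Proposition 8.** *If $c$ is contracted, there is $\ell>0$ such that every test pair satisfies*
$$\operatorname{Tr}(HM)+\frac{p+q-2}2\,\xi\eta\ge\frac{|p-q|}4\big(\ell\xi^2+\ell^{-1}\eta^2\big).\tag{16}$$

*Proof.* Apply (10) to a given pair with weight $\pi$ and to the zero pair with weight $1-\pi$. Dividing by $\pi$ and letting $\pi\to0$, we get $D\ge0$. This settles the case $p=q$.

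Let $p\ne q$. Given real numbers $\lambda_j$, replace $N_j$ by $\lambda_jN_j/\pi_j$ in (10). Taking the infimum over the weights gives
$$\Big(\sum_j|\lambda_j|\sqrt{D_j}\Big)^2\ge(p-q)\Big(\sum_j\lambda_j\xi_j\Big)\Big(\sum_j\lambda_j\eta_j\Big).$$
Let $S\subset\mathbb R^2$ consist of all finite sums $\sum_j\lambda_j(\xi_j,\nu\eta_j)$ with $\sum_j|\lambda_j|\sqrt{D_j}\le1$. This set is convex and symmetric. By the last inequality, it does not meet the open convex set
$$O=\{(s_1,s_2):\ s_1,s_2>0,\ |p-q|\,s_1s_2>1\}.$$
Hence there is a nonzero linear form $\alpha_1s_1+\alpha_2s_2$ whose supremum on $S$ is at most its infimum on $O$. Necessarily $\alpha_1,\alpha_2\ge0$, and the infimum is $2\sqrt{\alpha_1\alpha_2/|p-q|}$. Thus every test pair satisfies
$$|p-q|\,(\alpha_1\xi+\nu\alpha_2\eta)^2\le4\alpha_1\alpha_2D.$$

If $\alpha_2=0$, then taking $N=I$ gives $P=0$ almost everywhere, so $z$ is constant. This is impossible, since $c$ has a subgradient at every point. If $\alpha_1=0$, then $w$ is constant and $c$ is affine, contradicting coercivity. So both coefficients are positive, and (16) holds with $\ell=\alpha_1/\alpha_2$. ∎

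It remains to return from test pairs to the Hessian of $c$, including its possible singular part.

**Proposition 9.** *If every test pair of a cost $c$ satisfies (16), then (5) holds.*

*Proof.* Let $\phi\in C_c^\infty$ be a probability density. We first show that
$$\int c\,\nabla^2\phi\,dx=\int\phi(z(y))\,Q\operatorname{adj}P\,dy,\qquad\int\phi(z(y))\det P\,dy=1,\tag{17}$$
where $\operatorname{adj}$ denotes the adjugate matrix.

For $0<\mu<1$, the map $\Phi_\mu=z+\mu w$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz bijection of $\mathbb R^d$. The functions $c_\mu(x)=\min_z\{c(z)+|x-z|^2/(2\mu)\}$ are $C^{1,1}$, satisfy $\nabla c_\mu\circ\Phi_\mu=w$, and converge locally uniformly to $c$ as $\mu\to0$. A change of variables gives
$$\int c_\mu\nabla^2\phi\,dx=\int\phi(\Phi_\mu)\,Q\operatorname{adj}(P+\mu Q)\,dy,\qquad\int\phi(\Phi_\mu)\det(P+\mu Q)\,dy=1.$$
If $x=\Phi_\mu(y)$ and $w'\in\partial c(x)$, monotonicity of $\partial c$ gives $|w(y)|\le|w'|$. Since $y=x+(1-\mu)w(y)$, the integrands on the right of the first identity and on the left of the second are supported in a fixed ball. Dominated convergence proves (17).

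Suppose that $P$ is invertible at a regular point, and put $B=QP^{-1}$. Then $(M,BM)$ is a test pair for every $M$ that is diagonal in an eigenbasis of $P$. Dividing (16) by $\ell$, we see that $B\in\ell\mathcal K_{p,q}$. Also, $Q\operatorname{adj}P=(\det P)B$.

Let $p\ne q$. Then $P$ is invertible at every regular point. Otherwise, taking for $N$ the orthogonal projection onto a null vector of $P$ would give $M=0$ and $\eta=1$, contrary to (16). So (17) expresses $\int c\,\nabla^2\phi$ as an average of elements of the closed convex set $\ell\mathcal K_{p,q}$, which proves (5).

Let $p=q$. If $d=1$ or $p=1$, then (5) holds by Proposition 3(c). In the other cases, $P$ cannot have rank $d-1$. Indeed, if $P=\operatorname{diag}(0,P_2,\dots,P_d)$ with $P_2>0$, then $N=\operatorname{diag}(s,1,0,\dots,0)$ gives
$$D=P_2(1-P_2)+(p-1)P_2(s+1-P_2),$$
which is negative for a suitable $s$. Hence either $P$ is invertible or $\operatorname{adj}P=0$. In both cases, $Q\operatorname{adj}P$ lies in the closed convex cone $\mathcal K_{p,p}$, and (17) gives (5). ∎

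Propositions 8 and 9 prove necessity. This completes the proof of Theorem 1.

### C. Proof of Corollary 2

Statement (1) follows from $\mathcal K_{p,q}=\mathcal K_{q,p}$.

For (2), suppose that $c$ is contracted, so that (16) holds. Passing to $c^*$ exchanges $P$ with $Q$, and hence $M$ with $H$. Thus $c^*$ satisfies (16) with $1/\ell$ in place of $\ell$. By Proposition 9 and Theorem 1, $c^*$ is contracted. The converse follows from $c^{**}=c$.

Statement (3) follows from Proposition 3(d), because a cost cannot be affine.

The bounds in (4) of the corollary, and their sufficiency for $d=1$, follow from Proposition 3(c). They force quadratic growth, which excludes $|z|^r$ for $r\ne2$. ∎

## IV. Conclusion

For $p>d/(d+2)$ and $q>0$, we have found all finite, convex, coercive costs contracted by the Sharma–Mittal flow. The parameter $q$ only changes the clock of a single solution, but it has the same influence on contractivity as the nonlinearity $p$. Nonconvex costs are not covered by our result. Table I places it among earlier work.

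| Cost | $p=q=1$ | $p=q\ne1$ | $p\ne q$ |
|---|---|---|---|
| Quadratic | classical | Otto [16]; Bolley and Carrillo [3] | Bukal [6] with [2], for $q\ge p>1$; exact range in Corollary 2(3) |
| Other powers | classical | Vázquez [19]; Huang and Liu [12], for $p>1$ | none contracted, Corollary 2(4) |
| General convex | classical | Theorem 1 | Theorem 1 |

*Table I. Contraction of transport costs along the flow of order $(p,q)$.*
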